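# How Narrow Is a Pruned Network? Tight Bounds for Executing Sparse Matrix Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned layer of width $p$ with $j$ weights per row and column can be encoded in a dense matrix of side about $\sqrt{jp}$. Guha, Dubey and Huo (2023) used this fact to bound the generalization error of Magnitude-Based Pruning (MBP). We ask whether a dense network this narrow can also *compute* the pruned network. Up to logarithms, the correct width turns out to be
$$\min\{p,\sqrt{jpk}\},$$
where $k$ is the number of units active in a layer. The upper bound is an exact simulation. The lower bound holds at every depth and for all real weights, even if the pruned network is only approached in the limit. For linear sketches it holds at constant error. We also show that a Gaussian network pruned to $\tilde O(p^{3/2})$ weights can still require $\Omega(p)$ units. As a consequence, the smallest fully connected architecture that can replace the pruned networks has a sample complexity larger by a factor of about $\min\{k,p/j\}$.

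## 1 Introduction

A large pruned network often predicts better than a small dense network with as many weights (Zhu and Gupta, 2017; Golubeva et al., 2021). A theory of why pruning generalizes should say whether these two models really differ.

Guha, Dubey and Huo (2023) give a reason to suspect that they do not. They replace each pruned matrix by a dense sketch of side $O(\sqrt{jp}\log p)$ and apply the compression bound of Arora et al. (2018). The pruned network then gets the guarantee of a dense network of that width. Their argument needs the sketch only as a description. If a narrow network could also run it, then a small dense architecture would contain all pruned networks at nearly the same statistical cost.

We determine when this is possible. The answer depends on a quantity that parameter counting ignores, namely the number $k$ of units that fire together. Throughout, write
$$w^*=\min\{p,\sqrt{jpk}\}.$$

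**Contributions.**

1. A fully connected network of width $\tilde O(w^*)$ computes the pruned network exactly, with polylogarithmic overhead in depth (Theorem 4.3).
2. Some pruned networks require $\Omega(w^*)$ units in any ReLU network, whatever its depth, wiring and weights (Theorem 5.2). For $j=2$ and $k=\sqrt p$ this gives $p^{3/4}$, whereas counting parameters or linear regions gives only $\tilde O(p^{1/2})$.
3. If the dense weights are a linear sketch of the pruned ones, the same bound holds at constant error and for every activation function (Theorem 5.3).
4. The obstruction appears with high probability when MBP is applied to Gaussian weights (Theorem 5.4).
5. The least VC dimension of a fully connected replacement is $\tilde\Theta(\min\{p^2,jpk\})$, against $\tilde O(jp)$ for the pruned networks (Theorem 6.1).

## 2 Related Works

### 2.1 Sparse and Dense Networks

Dasarathy et al. (2013) recover a distributed sparse matrix $X$ from $AXB^\top$ by linear programming. Their decoder rebuilds the wide matrix. Rauchwerger et al. (2026) separate sparse from dense networks under constraints that prevent a few weights from dominating. We put no constraint on the dense weights.

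The closest work concerns computation in superposition (Elhage et al., 2022; see Shi et al., 2026, for a survey). Hänni et al. (2024) emulate sparse Boolean circuits of width $\tilde O(n^{3/2})$ with $n$ neurons per layer. Adler and Shavit (2024) reach nearly $n^2$ features when a bounded number are active, with a nearly matching bound from parameter counting. Bushnaq and Mendel (2024) estimate how interference grows with the number of active circuits. Our results give the capacity $\tilde\Theta(n^2/(jk))$ for real-valued computation when $jk\le n$. We know of no earlier lower bound for general networks that multiplies the number of weights by the number of active units.

### 2.2 Proof Techniques

Reading one entry of a table of size $m$ with about $\sqrt m$ nonlinear operations is an old idea (Paterson and Stockmeyer, 1973; Yun et al., 2019). We combine it with the load balancing of batch codes (Ishai et al., 2004), peeling (Goodrich and Mitzenmacher, 2011) and sorting networks (Batcher, 1968).

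Our lower bounds measure the dimension of a space of products, as do Shoup and Smolensky (1997) and Raz (2010) for arithmetic circuits. We apply this measure to derivatives with respect to the pruned weights. This removes all dependence on depth.

## 3 Preliminary

### 3.1 Notation

Let $\sigma(z)=\max\{z,0\}$. A model of depth $L$ computes
$$x^0=x,\qquad x^l=\sigma(\mathbf A_lx^{l-1}+b_l),\qquad \mathbf M(x)=\mathbf A_Lx^{L-1}+b_L\in\mathbb R .$$
Its width is the size of its largest hidden layer. We assume $2\le j\le p$ and $4\le k\le p$. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log p$.

**Definition 3.1.** $\mathbf M$ is a *$(j,p)$-network* if every layer, including the input, has at most $p$ units, and every row and column of every $\mathbf A_l$ has at most $j$ nonzero entries. We write $X_k(\mathbf M)$ for the set of inputs on which each of $x^0,\dots,x^{L-1}$ has at most $k$ nonzero coordinates.

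This is the distributed sparsity used by Guha et al., without their condition on the diagonal.

### 3.2 Dense Size

Our lower bounds allow all skip connections. A *$U$-unit network* on $\mathbb R^d$ computes, for $v=1,\dots,U+1$,
$$z_v=\sum_u\theta_{vu}h_u,\qquad h_v=\sigma(z_v),$$
and outputs $f_\theta(x)=z_{U+1}$. In the sum, $h_u$ ranges over the constant $1$, the $d$ inputs and the earlier units. A fully connected network of width $w$ and depth $D$ is a $wD$-unit network.

**Definition 3.2.** $\operatorname{size}(f,X)$ is the least $U$ such that, on every finite subset of $X$, $U$-unit networks approximate $f$ arbitrarily well.

The following number recurs:
$$H_r=\binom{U+r}{r}\binom{U+d+r}{r}\le\frac{(U+d+r)^{2r}}{r!^2}\le\Big(\frac{e(U+d+r)}{r}\Big)^{2r}.\tag{1}$$
It counts the monomials of degree $r$ in $\delta\in\mathbb R^{U+1}$ and degree $r$ in $h\in\mathbb R^{U+d+1}$.

### 3.3 Preliminary Facts

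**(F1)** (van den Dries, 1998.) Sets defined from polynomial inequalities using Boolean operations and real quantifiers are semialgebraic, and their boundaries are null sets. A semialgebraic map is $C^1$ off a closed null set. A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of univariate functions, each member splits into a uniformly bounded number of continuous monotone pieces.

**(F2)** A ReLU architecture with $W$ parameters and depth $D$ has VC dimension $O(WD\log W)$ (Bartlett et al., 2019). Any $N^2D^2$ bits can be interpolated at consecutive integers with width $CN$ and depth $CD$ (Lu et al., 2021).

**(F3)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. Also, $N$ standard Gaussian vectors in $\mathbb R^d$ lie in a common halfspace through the origin with probability $2^{1-N}\sum_{i<d}\binom{N-1}{i}$ (Wendel, 1962).

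**(F4)** (Parametric transversality.) If $0$ is a regular value of a smooth map $G(x,a)$, then it is a regular value of $G(\cdot,a)$ for almost every $a$.

## 4 Executing a Sketch

We store a layer as a list of *tokens*. A token holds the name of an active unit, which is a string of $O(\log^2p)$ bits, and a few real numbers. To advance one layer we must read $k$ columns of the pruned matrix at once. Hashing spreads these requests over separate tables.

**Lemma 4.1.** Let $B=256k$. There are $O(\log p)$ maps $\pi_t:[p]\to[B]$ and a schedule of $O(\log^2p)$ rounds, each using one map, with the following property. Start with any set of at most $k$ indices. If each round removes at least those remaining indices that are alone in their bucket, the set ends empty.

Each bucket holds about $jp/B$ weights and serves one request with about $\sqrt{jp/B}$ units. Summing over buckets gives $\sqrt{jpk}$.

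**Lemma 4.2.** Let $\mathbf A\in\mathbb R^{p\times p}$ have at most $j$ nonzeros per column, and let $b\in\mathbb R^p$. Fix finitely many lists of at most $k$ tokens $(\operatorname{name}(i),a_i)$, each list having distinct indices $i$. A network of width $O(\sqrt{jpk}+jk\log^2p)$ and depth $O(\log^4p)$ maps each list to a list of the tokens
$$(\operatorname{name}(v),\ \mathbf A_{vi}a_i,\ b_v),\qquad i\text{ in the list},\quad \mathbf A_{vi}\ne0 .$$

**Theorem 4.3.** Let $\mathbf M$ be a $(j,p)$-network of depth $L$, and let $X\subseteq X_k(\mathbf M)$ be a finite set of any size. A fully connected ReLU network of
$$\text{width }O\big(\sqrt{jpk}+jk\log^3p\big)\quad\text{and}\quad\text{depth }O(L\log^4p)$$
equals $\mathbf M$ on $X$. For every distribution on $X_k(\mathbf M)$ and every $\epsilon>0$, a network of the same dimensions equals $\mathbf M$ with probability at least $1-\epsilon$.

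If $jk\le p$, then $jk\le\sqrt{jpk}$. Otherwise $\mathbf M$ itself has width at most $w^*=p$. So width $\tilde O(w^*)$ always suffices. The proofs are in Appendix A.

## 5 Lower Bounds on the Dense Size

### 5.1 Counting Products of Derivatives

Let $F(T,x)$ be a model with parameters $T\in\mathbb R^s$, and let $X\subset\mathbb R^d$ be finite. Where the derivatives exist, define the *product dimension*
$$\Pi_r(T)=\dim\operatorname{span}\Big\{x\mapsto\prod_{t=1}^r\frac{\partial F}{\partial T_{a_t}}(T,x)\ :\ a_1,\dots,a_r\in[s]\Big\},$$
with the span taken in $\mathbb R^X$.

**Theorem 5.1.** Suppose that each $F(\cdot,x)$ is semialgebraic. For almost every $T$, the number $U=\operatorname{size}(F(T,\cdot),X)$ satisfies $H_r\ge\Pi_r(T)$ for all $r\ge1$. In particular,
$$U\ \ge\ \frac re\,\Pi_r(T)^{1/(2r)}-d-r .$$

*Proof sketch.* The dense weights can be chosen to depend smoothly on $T$ almost everywhere. Backpropagation writes each derivative $\partial f/\partial\theta_{vu}$ as a product $\delta_vh_u$. Hence all the gradients $\nabla_TF(T,x)$ come from one bilinear map in $2U+d+2$ variables, at any depth. Their $r$-fold products therefore span at most $H_r$ dimensions. Appendix B gives the full proof.

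The case $r=1$ is parameter counting. Larger $r$ can gain a factor $\sqrt r$. Indeed, $s$ derivatives can have about $s^r/r!$ independent products, while (1) has $r!^2$ in its denominator.

### 5.2 A Matching Bound

Take $K$ tables of $m$ real numbers, written $T\in\mathbb R^{K\times m}$. Given addresses $a\in[m]^K$, add the selected entries:
$$F(T,a)=\sum_{i=1}^KT_{i,a_i}.\tag{2}$$

**Theorem 5.2.** Let $p\ge4000$. There are $K\le k/4$ and $m\ge500$ with $K\sqrt m\ge cw^*$, and an encoding of $[m]^K$ as a set $X\subset\mathbb R^{2K}$, such that the following hold.

1. For every $T$, a $(j,p)$-network $\mathbf M_T$ of depth at most $3\log_2p$ computes (2) on $X$, and $X\subseteq X_k(\mathbf M_T)$. The entries of $T$ are weights of one of its layers.
2. For almost every $T$, $\operatorname{size}(\mathbf M_T,X)\ge K\sqrt m/5$.

Thus Theorem 4.3 is optimal up to logarithmic factors for all $j$, $p$ and $k$. The proof is in Appendix C.

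### 5.3 Linear Sketches at Constant Error

A sketch such as $AXB^\top$ is linear in the pruned weights. For such sketches the obstruction does not require high precision.

**Theorem 5.3.** In Theorem 5.2, let $T$ have independent standard Gaussian entries and let $a$ be uniform. Consider a $U$-unit network with arbitrary measurable activations, whose weights $\theta(T)$ are an affine function of $T$. Then
$$\frac{\mathbb E\,\big(f_{\theta(T)}(a)-F(T,a)\big)^2}{\mathbb E\,F(T,a)^2}\ \ge\ 1-5\Big(\frac{U+3K}{K\sqrt m}\Big)^{2/3}.$$

If $m\to\infty$ and $U=o(w^*)$, the network is asymptotically no better than the zero predictor. The proof is in Appendix D.

### 5.4 Magnitude-Based Pruning of Gaussian Weights

We now take Gaussian weights, as Guha et al. do, and prune a hidden layer. Let
$$\hat{\mathbf M}(x)=u^\top\sigma(\mathbf A\,\sigma(\mathbf Wx)),$$
where $\mathbf W\in\mathbb R^{p\times d}$ and $u\in\mathbb R^p$ are independent and standard Gaussian. To form $\mathbf A$, draw an independent $p\times p$ standard Gaussian matrix. Keep each entry $a$ independently with probability $\kappa(|a|)$, where $\kappa$ is nondecreasing. The diagonal may be exempt from pruning. This covers both hard thresholds and the randomized rule of Guha et al. Let $j/p$ be the probability that an entry survives.

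**Theorem 5.4.** Let $r$ be an integer with
$$1\le r\le\min\Big\{\frac p{2j},\ \frac{c\min\{d,j\}}{\log^3p}\Big\}.$$
With probability at least $1-C/p$, the size of $\hat{\mathbf M}$ on the unit ball is at least $\sqrt{jpr}/25$.

For example, take $d=j=\lceil\sqrt p\log^2p\rceil$. The whole network has $\tilde O(p^{3/2})$ weights, and its pruned layer has a sketch of side $\tilde O(p^{3/4})$. Yet computing it takes $\Omega(p)$ units, the same order as before pruning. The proof is in Appendix E.

## 6 Generalization of Pruned and Dense Networks

At fixed accuracy and confidence, the distribution-free sample complexity of a class of classifiers is proportional to its VC dimension. We can therefore measure the cost of giving up sparsity.

Let $\mathcal P$ be the class of $(j,p)$-networks with $k$ inputs and depth at most $3\log_2p$, over all masks. An architecture *replaces* $\mathcal P$ if it approximates every $\mathbf M\in\mathcal P$ arbitrarily well on every finite subset of $X_k(\mathbf M)$. We consider fully connected architectures with a common hidden width $w\ge C$ and any depth $D\ge C$.

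**Theorem 6.1.** Let $p\ge4000$. The class $\mathcal P$ has VC dimension $\tilde O(jp)$. The least VC dimension of an architecture that replaces it is
$$\tilde\Theta\big(jp\cdot\min\{k,\ p/j\}\big).$$

*Proof.* For a fixed mask, (F2) gives VC dimension $\tilde O(jp)$. There are $2^{\tilde O(jp)}$ masks, so Sauer's lemma gives the same bound for their union.

A replacing architecture has $wD\ge cw^*$ by Theorem 5.2. By (F2), its VC dimension is at least $cw^2D^2\ge c(w^*)^2$. Conversely, Theorem 4.3 and the remark after it provide a replacing architecture of width $\tilde O(w^*)$ and depth $\tilde O(1)$. Since $k\le w^*$, it has $\tilde O((w^*)^2)$ parameters, and (F2) applies. ∎

## 7 Conclusion

Storing a pruned network takes dense width about $\sqrt{jp}$, and computing it takes about $\min\{p,\sqrt{jpk}\}$. When only a few units fire, a small dense architecture does the work of all pruned networks. Once a $1/j$ fraction fire, a dense replacement needs essentially the sample complexity of the unpruned architecture. Theorem 5.1 does not refer to pruning and may apply to other structured layers.

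**Limitations.** For unrestricted dense weights, our lower bounds concern approximation to arbitrary accuracy. At fixed accuracy we prove the bound only for linear sketches, and the nonlinear case remains open. The simulation uses large weights and does not preserve spectral norms. Theorem 5.4 leaves the first and last layers unpruned. Theorem 6.1 compares worst-case sample complexities and does not analyze a training algorithm.

## Appendix A. Simulation Proofs

### A.1 Proof of Lemma 4.1

Fix a set $S$ of size $n\le k$, and expose a uniformly random map $\pi$ on its elements one at a time. Each element lands in an occupied bucket with conditional probability at most $1/256$. Hence
$$\mathbb P\big(|\pi(S)|<3n/4\big)\le2^n\,256^{-n/4}=2^{-n}.$$
Take $R=\lceil\log_2p\rceil+2$ independent maps. The probability that all of them fail on some set is at most $\sum_{n\ge1}p^n2^{-nR}<1$. Fix maps for which this does not happen.

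If $|\pi_t(S)|\ge3|S|/4$, then at least half the elements of $S$ are alone in their buckets. They stay alone when other elements are removed. So one pass through the $R$ maps removes at least half of the current set, and $\lfloor\log_2k\rfloor+1$ passes empty it. ∎

### A.2 Basic Operations

Fix a real $z$ and a bit $\xi$. For all sufficiently large $\Lambda$,
$$\mathbb 1[z>0]=\sigma(\Lambda z)-\sigma(\Lambda z-1),$$
$$\xi z=\sigma\big(z-\Lambda(1-\xi)\big)-\sigma\big(-z-\Lambda(1-\xi)\big).$$
So sign tests, Boolean gates, products of a bit with a real, and copying each cost $O(1)$ units and layers. Affine maps between layers are free. A computation built from these operations is reproduced exactly on any given input for all large $\Lambda$. One $\Lambda$ therefore serves any finite set of inputs.

Consider a list of $N$ items with $\nu$ fields each. The following operations take width $O(N\nu)$ and depth $O(\log^2N)$.

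- *Sort by a binary key.* Use Batcher's network. A comparison is one sign test, and a swap uses products with the resulting bit.
- *Sum by key.* Sort the list. In step $t=0,1,\dots$, each item adds the running total held $2^t$ places to its left if the keys agree. After $\lceil\log_2N\rceil$ steps, the last item of each run holds its total.
- *Deliver, for keys in $[B]$ with $B=O(N)$.* Append a zero item for each key and sum by key. Sort the last items of the runs to the front, in key order. Position $\beta$ now holds the total for key $\beta$.

**Names.** For each map $\pi_t$ and each nonempty bucket $\beta$, place its $m_\beta$ indices in an array with $\lceil\sqrt{m_\beta/j}\rceil$ rows and at most $\sqrt{jm_\beta}+1$ columns. The name of $i$ consists of a leading $1$, the index $i$, and its bucket, row and column under each $\pi_t$. It has $\nu=O(\log^2p)$ bits. An empty token has all fields zero.

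### A.3 Proof of Lemma 4.2

Give index $i$ a record of $j$ triples $(\operatorname{name}(v),\mathbf A_{vi},b_v)$, one for each nonzero $\mathbf A_{vi}$, padded with zeros. Each name in a record is stored as one integer.

Follow the schedule of Lemma 4.1. In each round, sort the unserved tokens by bucket. Remove the last token of each run and deliver it to its bucket. Every token that is alone in its bucket is served, so every token is served exactly once by the end.

Suppose bucket $\beta$ receives $(\operatorname{name}(i),a_i)$. From the name, compute the indicator vectors $e_{\rm row}$ and $e_{\rm col}$ of the position of $i$, and the vector $a_ie_{\rm col}$. A fixed linear map of $e_{\rm col}$ gives the names and biases in all records of that column. A fixed linear map of $a_ie_{\rm col}$ gives their weights multiplied by $a_i$. Multiply the results for each row by the corresponding bit of $e_{\rm row}$, and sum over rows. This leaves the $j$ required triples. A bucket that receives no token produces zeros.

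The bucket uses constant depth and $O(\sqrt{jm_\beta}+j)$ units. Since $\sum_\beta m_\beta=p$, Cauchy–Schwarz bounds the total by
$$O\big(\sqrt{jpB}+jB\big)=O\big(\sqrt{jpk}+jk\big).$$

Expand each integer name into bits by $\nu$ successive sign tests. Append the new tokens to those from earlier rounds, sort the empty ones last, and keep the first $jk$. The list operations use width $O(jk\nu)$. Each of the $O(\log^2p)$ rounds has depth $O(\log^2p)$. ∎

### A.4 Proof of Theorem 4.3

*The input.* Choose numbers $\gamma_i$ such that $\sum_{i\in S}\gamma_ix_i\ne0$ for every $x\in X$ and every nonempty $S\subseteq\operatorname{supp}x$. Almost every choice works. For every $t$ and $\beta$, the first layer computes
$$\sum_{i:\ \pi_t(i)=\beta}\big(x_i,\ \gamma_ix_i,\ \gamma_ix_i\operatorname{name}(i)\big)\in\mathbb R^{2+\nu}.$$
These $O(k\log^3p)$ numbers are carried through the schedule of Lemma 4.1.

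We maintain a list of at most $k$ recovered tokens $(\operatorname{name}(i),x_i,\gamma_ix_i)$. In each round, deliver their contributions to the buckets and subtract them from the stored sums. Let $(y',y,y_1,\dots,y_\nu)$ be the residual in a bucket.

The bucket holds exactly one unrecovered index of $\operatorname{supp}x$ if and only if $y\ne0$ and every $y_\mu\in\{0,y\}$. Indeed, if two names differ in bit $\mu$, then $y_\mu$ and $y-y_\mu$ are both sums over nonempty sets, so both are nonzero. When the test succeeds, the name has bits $\mathbb 1[y_\mu\ne0]$ and the two values are $y'$ and $y$. Add this token to the list. By Lemma 4.1, all nonzero inputs are recovered.

*A hidden layer.* Given the tokens of $x^{l-1}$, apply Lemma 4.2 to $\mathbf A_l$ and $b_l$. Append a constant token $(\operatorname{name}(v),0,b_{l,v})$ for every $v$ with $b_{l,v}>0$. There are at most $k+jk$ such units, because on any one input in $X_k(\mathbf M)$ each of them is active or has an active parent.

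Every active unit of layer $l$ now appears in the list. Sum the contributions by name, add the bias once, and apply $\sigma$. Retain the at most $k$ nonzero results. These are the tokens of $x^l$.

*The output.* Apply Lemma 4.2 once more and add all contributions to $b_L$. Each of the $L+1$ stages has the stated width and depth $O(\log^4p)$.

For a distribution on $X_k(\mathbf M)$, Fubini's theorem gives one choice of $\gamma$ that works for almost every $x$. Each such $x$ is handled exactly for all large $\Lambda$. So the probability of agreement tends to $1$ as $\Lambda\to\infty$. ∎

## Appendix B. Proof of Theorem 5.1

It suffices to treat one pair $(U,r)$, since there are countably many. For a family $q=(q(x))_{x\in X}$ of vectors in $\mathbb R^s$, let $\Pi_r[q]$ be the dimension spanned by the $r$-fold products of its coordinate functions. This is the rank of a matrix that depends continuously on $q$. Hence $\Pi_r[q]>H_r$ is an open condition.

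Let $Z$ be the set of $T$ for which $U$-unit networks approximate $F(T,\cdot)$ arbitrarily well on $X$. It is semialgebraic. Suppose that $\Pi_r(T)>H_r$ on a subset of $Z$ of positive measure. By (F1), some such $T$ is interior to $Z$ and has a neighborhood on which $F$ is $C^1$. So there are a cube $Q\subseteq Z$ and a number $\eta>0$ such that
$$T\in Q,\quad \max_{x\in X}\|q(x)-\nabla_TF(T,x)\|\le\eta\quad\Longrightarrow\quad\Pi_r[q]>H_r.\tag{3}$$

*Approximating the derivatives.* By (F1), choose weights $\theta(T,\epsilon)$ semialgebraically on $Q\times(0,1)$ so that
$$g_x(T,\epsilon)=f_{\theta(T,\epsilon)}(x)-F(T,x)$$
satisfies $|g_x|\le\epsilon$ for all $x\in X$. On an axis-parallel segment in $Q$, the function $g_x(\cdot,\epsilon)$ has at most $N$ monotone pieces, where $N$ depends on neither the segment nor $\epsilon$. The integral of the absolute value of its derivative along the segment is thus at most $2N\epsilon$. By Fubini's theorem,
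$$\int_Q\sum_{x\in X}\|\nabla_Tg_x(T,\epsilon)\|_1\,dT\longrightarrow0\qquad(\epsilon\to0).$$

Fix $\epsilon$ so small that $\max_x\|\nabla_Tg_x\|\le\eta$ on a set of positive measure. By (F1), this set contains a point $T$ near which $\theta(\cdot,\epsilon)$ is $C^1$ and every preactivation on every $x\in X$ has constant sign in $\{-,0,+\}$. At this point put $q(x)=\nabla_Tf_{\theta(T,\epsilon)}(x)$. By (3), $\Pi_r[q]>H_r$.

*Factoring the derivatives.* With the signs frozen, the output on $x$ is a polynomial in $\theta$. The weight $\theta_{vu}$ enters only through the term $\theta_{vu}h_u$ of $z_v$. So its partial derivative is $\delta_v(x)h_u(x)$, where $\delta_v(x)$ is the derivative of the output with respect to $z_v$. The chain rule gives
$$q(x)=\sum_{v,u}\delta_v(x)\,h_u(x)\,J_{vu},\qquad J_{vu}=\nabla_T\theta_{vu}(T,\epsilon).$$
The vectors $J_{vu}$ do not depend on $x$. Every product of $r$ coordinates of $q(x)$ is therefore a fixed linear combination of the $H_r$ monomials of bidegree $(r,r)$ in $(\delta(x),h(x))$. Thus $\Pi_r[q]\le H_r$, a contradiction. The bound on $U$ follows from (1). ∎

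## Appendix C. Proof of Theorem 5.2

*Parameters.* Set
$$j'=\min\{j,\lfloor p/2000\rfloor\},\qquad K=\min\{\lfloor k/4\rfloor,\ \lfloor p/(2000j')\rfloor\}.$$
Then $j'\ge2$, $K\ge1$ and $c\min\{jk,p\}\le j'K\le p/2000$. Let $P$ be the largest power of two not exceeding $p/(2K)$. Put
$$t=j'-1,\qquad n=\lfloor P/t\rfloor,\qquad m=nt^2 .$$
Since $P>p/(4K)\ge t$, we have $nt\ge P/2$. Hence $m\ge pj'/(16K)\ge500$, and
$$K\sqrt m\ge\tfrac14\sqrt{j'pK}\ge cw^* .$$

Write an address as $(g,\alpha,\beta)\in[n]\times[t]\times[t]$. Encode it by the two integers $(g-1)t+\alpha$ and $(g-1)t+\beta$, both in $[P]$. Doing so for all $K$ addresses defines $X$.

*Decoding an integer.* We use a binary tree. A node of height $\ell$ holds a value $z\in\{0,\dots,2^\ell\}$, where $0$ means inactive. One layer computes
$$z'=\sigma(z),\qquad z''=\sigma(z-2^{\ell-1}).$$
The next layer gives the two children the values $\sigma(z'-2^\ell z'')$ and $\sigma(z'')$. These are $(z,0)$ if $z\le2^{\ell-1}$, and $(0,z-2^{\ell-1})$ otherwise. So the leaves hold the indicator vector of the integer at the root.

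All fan-ins and fan-outs are at most $2$. The $2K$ trees use at most $2KP\le p$ units per layer, of which at most $4K\le k$ are active.

*Reading the tables.* Let $y,y'$ be the two indicator vectors for table $i$, and fix $\lambda>\|T\|_\infty$. For each $(g,\beta)$, create the unit
$$\sigma\Big(\sum_{\alpha=1}^tT_{i,(g,\alpha,\beta)}\,y_{g,\alpha}+2\lambda y'_{g,\beta}-\lambda\Big).$$
The selected unit equals $T_{i,a_i}+\lambda$, and all others vanish. This layer has fan-in and fan-out at most $j'$. Add its units with a binary tree and subtract $K\lambda$ at the output. The total depth is
$$2\log_2P+1+\lceil\log_2(Knt)\rceil\le3\log_2p .$$
This proves part 1.

*The lower bound.* The derivative of (2) in $T_{i,b}$ is $\mathbb 1[a_i=b]$. Products with one factor from each table give the indicators of all $m^K$ points of $X$. Thus $\Pi_K=m^K$. Theorem 5.1 with $r=K$ and $d=2K$ gives
$$U\ge K\sqrt m/e-3K\ge K\sqrt m/5,$$
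where the last step uses $m\ge500$. ∎

## Appendix D. Proof of Theorem 5.3

Write $F(T,a)=\langle\varphi(a),T\rangle$ with $\varphi(a)=(e_{a_1},\dots,e_{a_K})$. Then $\mathbb EF^2=K$. Write $\theta_{vu}(T)=\theta^0_{vu}+\langle J_{vu},T\rangle$, and define the bilinear map
$$\Phi(\delta,h)=\sum_{v,u}\delta_vh_uJ_{vu}.$$

*The network makes linear measurements.* Fix $a$. Given $z_1,\dots,z_{v-1}$, the value $z_v$ reveals exactly the inner product of $T$ with $\sum_uh_uJ_{vu}$. This direction is determined by the earlier values. Let $\mathcal V$ be the span of the $U+1$ directions.

Condition on the measurements one at a time. Given all of them, the component of $T$ in $\mathcal V$ is known, and the orthogonal component is standard Gaussian on $\mathcal V^\perp$. The output is a function of the measurements, so its conditional squared error is at least $\operatorname{dist}(\varphi(a),\mathcal V)^2$. Since $\mathcal V\subseteq\operatorname{Im}\Phi$,
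$$\mathbb E(f-F)^2\ge\mathbb E_a\operatorname{dist}(\varphi(a),\operatorname{Im}\Phi)^2.\tag{4}$$

*The image of $\Phi$ is far from most targets.* Choose any points $q(a)\in\operatorname{Im}\Phi$, with blocks $q_i(a)\in\mathbb R^m$. Let $\rho_i$ be the squared cosine of the angle between $q_i(a)$ and $e_{a_i}$, with $\rho_i=0$ if $q_i(a)=0$. Then
$$\|\varphi(a)-q(a)\|^2\ge K-\sum_i\rho_i.\tag{5}$$

Fix $I\subseteq[K]$ of size $r$. The entries of $\bigotimes_{i\in I}q_i(a)$ are fixed polynomials of bidegree $(r,r)$ in $(\delta,h)$. So these tensors all lie in one subspace of dimension at most $H_r$. Let $P_I$ be the orthogonal projection onto it. Then
$$\prod_{i\in I}\rho_i\le\Big\|P_I\bigotimes_{i\in I}e_{a_i}\Big\|^2 .$$
The tensor on the right is uniform over an orthonormal basis of size $m^r$. Hence $\mathbb E\prod_{i\in I}\rho_i\le H_r/m^r$.

Put $\tau^3=K(U+3K)^2/m$. Using Jensen's inequality, the bound $2^\rho\le1+\rho$ on $[0,1]$, and (1),
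$$2^{\mathbb E\sum_i\rho_i}\le\mathbb E\prod_i(1+\rho_i)\le\sum_{r=0}^K\binom Kr\frac{H_r}{m^r}\le\sum_{r\ge0}\frac{\tau^{3r}}{r!^3}\le e^{3\tau}.$$
Thus $\mathbb E\sum_i\rho_i\le5\tau$. Substitute this into (5), take the infimum over the points $q(a)$, and apply (4). Dividing by $K$ gives the claim. ∎

## Appendix E. Proof of Theorem 5.4

Setting inputs to zero cannot increase the size. We may therefore assume $d\le j/100$ and $r\le c_0d/\log^3p$, where $c_0$ is as small a constant as we wish. We may also assume that $p$ is large.

Let $w_i$ be the rows of $\mathbf W$, and put $z(x)=\mathbf A\sigma(\mathbf Wx)$. Let $N(v)$ be the support of row $v$ of $\mathbf A$. We find many points at which $r$ units of each hidden layer switch together. Each such point contributes one dimension to $\Pi_r$.

### E.1 Typical Events

By Chernoff's bound, Gaussian tails and (F3), the following hold with probability $1-O(1/p)$.

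- **(a)** $j/2\le|N(v)|\le2j$ and $|\mathbf A_{vi}|\le4\sqrt{\ln p}$ for all $v,i$.
- **(b)** $\|\mathbf W_{N(v)}\|_2\le3\sqrt j$ for all $v$.
- **(c)** For all $v$ and all $x\ne0$, some $i\in N(v)$ has $\langle w_i,x\rangle>0$.

Let $V$ be a set of $r$ rows. Call column $i$ *private* to $v\in V$ if $|\mathbf A_{vi}|\ge1/2$ and the other rows of $V$ vanish in that column. Since $\kappa$ is nondecreasing, a surviving entry has magnitude at least $1/2$ with probability at least $1/2$. Also $rj/p\le1/2$. So each $i\notin V$ is private to $v$ with probability at least $j/(4p)$, independently over $i$.

Call $V$ *good* if each $v\in V$ has at least $j/16$ private columns, and each column has at most $C\log p$ nonzeros in the rows $V$. By Chernoff's bound, a fixed $V$ is good with probability at least $1-1/p$. By Markov's inequality, at least half of all sets $V$ are good with probability at least $1-2/p$.

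Call $(V,I)$ *admissible* if $V$ is good and $I$ consists of one private column for each $v\in V$. The number of admissible pairs is then at least
$$\frac12\binom pr\Big(\frac j{16}\Big)^r\ge\Big(\frac{jp}{32r}\Big)^r.\tag{6}$$

### E.2 A Common Zero

For an admissible pair, let $E=\{x:\langle w_i,x\rangle=0\text{ for all }i\in I\}$. Almost surely it has dimension $d-r$. On $E$,
$$2z_V(x)=Gx+\psi(x),\qquad G=\mathbf A_V\mathbf W|_E,\qquad\psi(x)=\mathbf A_V|\mathbf Wx|,$$
where the absolute value is coordinatewise.

*The linear part is large.* The private columns outside $I$ show that $\mathbf A_{V,I^c}$ has least singular value at least $c\sqrt j$. Given $\mathbf A$ and $\mathbf W_I$, the restriction of $\mathbf W_{I^c}$ to $E$ is standard Gaussian. Let $E'$ be the orthogonal complement of $\ker G$ in $E$. By (F3), except with probability $2e^{-cd}$, we have $\dim E'=r$ and
$$\|Gx\|\ge c\sqrt{jd}\,\|x\|\qquad(x\in E').\tag{7}$$

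*The even part is small.* For each $i$, multiply both $w_i$ and column $i$ of $\mathbf A$ by the same independent random sign $\varepsilon_i$. This preserves their joint law. It leaves $G$, $E$, $E'$, admissibility, (a) and (b) unchanged. It turns $\langle y,\psi(x)\rangle$ into
$$\sum_i\varepsilon_i\,\langle y,\mathbf A_{V,i}\rangle\,|\langle w_i,x\rangle| .$$
For unit vectors $x$ and $y$, Cauchy–Schwarz, (a) and (b) bound the sum of the squared coefficients by
$$C\log p\sum_{v\in V}y_v^2\sum_{i\in N(v)}\mathbf A_{vi}^2\langle w_i,x\rangle^2\le Cj\log^2p .$$
Apply Hoeffding's inequality on $p^{-3}$-nets of the unit spheres of $E'$ and $\mathbb R^r$. There are at most $(3p^3)^{2r}$ pairs of net points. By (a) and (b), the sum is $O(p\sqrt{\log p})$-Lipschitz in each argument. So, except with probability $p^{-3r}$,
$$\|\psi(x)\|\le C\sqrt{jr\log^3p}\,\|x\|\qquad(x\in E').\tag{8}$$

There are at most $p^{2r}$ pairs $(V,I)$. By a union bound, (7) and (8) hold for all admissible pairs with probability $1-O(1/p)$. For small $c_0$ they give $\|\psi(x)\|\le\|Gx\|/2$ on $E'$.

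Choose a nonzero $x_0\in\ker G$, and let $G^+:\mathbb R^r\to E'$ invert $G$. Since $\psi$ is Lipschitz,
$$\|\psi(x_0+G^+y)\|\le\|y\|/2+C_0$$
for some $C_0$ independent of $y$. Hence $y\mapsto-\psi(x_0+G^+y)$ maps a large ball into itself. Brouwer's theorem gives a fixed point $y$. The point $x=x_0+G^+y$ is nonzero, lies in $E$, and satisfies $z_V(x)=0$.

### E.3 A Regular Zero

Condition on $\mathbf W$ and on the mask. The surviving entries of $\mathbf A$ then have a joint density. The hyperplanes $w_i^\perp$ divide $\mathbb R^d\setminus\{0\}$ into finitely many relatively open cones, which we call faces. The map $z$ is linear on the closure of each face.

Fix a face $\Gamma$ and a set $S$ of rows. By (c), $z_S(x)$ has a surjective derivative in the surviving entries of $\mathbf A$ at every $x\in\Gamma$. By (F4), the following holds almost surely for all $\Gamma$ and $S$.

> $(\ast)$ If $z_S$ vanishes somewhere on $\Gamma$, then its linear extension to $\operatorname{span}\Gamma$ is onto $\mathbb R^S$.

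Let $\Gamma\subseteq E$ be the face containing the zero $x$ from E.2. Let $\Gamma'$ be a face that is open in $E$ and has $\Gamma$ in its closure. Let $\mathcal L$ be the linear extension of $z_V$ from $\Gamma'$ to $E$, and choose $x'\in\Gamma'$. By $(\ast)$, some $y\in\operatorname{span}\Gamma$ has $\mathcal Ly=\mathcal Lx'$. For small $\eta>0$, the point $(x-\eta y)+\eta x'$ lies in $\Gamma'$ and is a zero of $z_V$.

Now apply $(\ast)$ to $\Gamma'$ and $V\cup\{v\}$, for each $v\notin V$. Within the zero set of $z_V$ in $\Gamma'$, the function $z_v$ vanishes only on a set of lower dimension. Almost surely no $w_i$ with $i\notin I$ is orthogonal to $E$. We obtain a point $x^*\in E$ with three properties:

- $\langle w_i,x^*\rangle=0$ exactly for $i\in I$;
- $z_v(x^*)=0$ exactly for $v\in V$;
- all $2^r$ strict sign patterns of $z_V$ occur in $E$ arbitrarily near $x^*$.

### E.4 Independence of the Products

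Let $\Omega$ be the open cone on which no $z_v$ vanishes. On $\Omega$,
$$\frac{\partial\hat{\mathbf M}}{\partial\mathbf A_{vi}}=u_v\,\mathbb 1[z_v(x)>0]\,\sigma(\langle w_i,x\rangle).$$
Almost surely every $u_v$ is nonzero. So each admissible pair gives, up to a nonzero constant, the following product of $r$ derivatives in surviving weights:
$$\phi_{V,I}(x)=\prod_{v\in V}\mathbb 1[z_v(x)>0]\ \prod_{i\in I}\sigma(\langle w_i,x\rangle).$$

Suppose that $\sum\alpha_{V',I'}\phi_{V',I'}=0$ on $\Omega$, with the sum over admissible pairs. Fix one pair $(V,I)$ and a point $x\in E\cap\Omega$ near its $x^*$. Choose vectors $w_i^*$ dual to $(w_i)_{i\in I}$, and evaluate the identity at $x+\sum_{i\in I}y_iw_i^*$ for small $y$.

The indicators are constant in $y$. The factor for $i\in I$ is $\sigma(y_i)$, and the factor for $i\notin I$ is affine in $y$. If $I'\ne I$, choose $i\in I\setminus I'$. The term for $I'$ is then a polynomial of degree at most $r$ in $y_i$.

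In every variable $y_i$, take the difference of order $r+1$ at the nodes $-r\eta,\dots,0,\eta$, with $\eta$ small. This annihilates all terms with $I'\ne I$ and sends $\prod_{i\in I}\sigma(y_i)$ to $\eta^r$. Therefore
$$\sum_{V'}\alpha_{V',I}\prod_{v\in V'}\mathbb 1[z_v(x)>0]=0 .$$
As $x$ varies near $x^*$, the $r$ indicators for $V$ take all values in $\{0,1\}^r$, while the others stay fixed. The left side is a multilinear polynomial in these $r$ bits, and its top coefficient is $\alpha_{V,I}$. Hence $\alpha_{V,I}=0$.

The functions $\phi_{V,I}$ are thus linearly independent. They are continuous on $\Omega$ and homogeneous of the same degree. So they remain independent on some finite set of rational points of $\Omega$ in the unit ball.

There are only countably many finite sets of rational points. Given $\mathbf W$, $u$ and the mask, Theorem 5.1 therefore holds almost surely for all of them at once, with $T$ the surviving entries of $\mathbf A$. By (6) and $r\le d\le j/100$,
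$$U\ \ge\ \frac re\sqrt{\frac{jp}{32r}}-d-r\ \ge\ \Big(\frac1{e\sqrt{32}}-\frac1{50}\Big)\sqrt{jpr}\ \ge\ \frac{\sqrt{jpr}}{25}.\qquad∎$$
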